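# Representing Context-Dependent Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfannschmidt, Gupta, Haddenhorst and Hüllermeier proved that their FATE model expresses every choice function on the finite subsets of a countable set, using one fixed scalar embedding. Their proof embeds objects as logarithms of primes and appeals to unique factorization. We embed them as $1/2!, 1/3!, 1/4!, \dots$ instead, which reduces the proof to one congruence and removes the need for any auxiliary theorem. We also give short treatments of their two propositions on the pairwise FETA model. Its limited expressivity already shows on four objects rather than seven, and its identifiability requires a clarification of the domain.

## 1 Introduction

Whether one alternative is preferred to another may depend on what else is on offer. A model of such *context-dependent* choice must therefore evaluate an object together with a set of arbitrary size. Pfannschmidt et al. [7] study two ways of doing so:

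- *First Evaluate Then Aggregate* (FETA) scores an object against each competitor and averages the scores.
- *First Aggregate Then Evaluate* (FATE) averages embeddings of the available objects and scores each object against this average.

Their paper contains three propositions, none of which is labelled the main theorem. We take this to be the universality of FATE [7, Proposition 4.6], and we treat the two propositions on FETA as well.

The difficulty in proving universality is that a set must be recovered from a mean without knowing its size. Distinct subset sums do not suffice: the sets $\{1,4,64\}$ and $\{4,8,16,64\}$ of powers of two both have mean $23$. For reciprocal factorials, however, clearing the denominators in an equation between two means exposes the two sizes as remainders.

After reviewing earlier arguments (Section 2) and fixing notation (Section 3), we turn to FETA (Section 4.1) and FATE (Section 4.2). The proof of the main result, Proposition 4.4, is independent of Section 4.1.

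## 2 Related Literature

The strategy of encoding a set injectively and then looking up the desired output goes back to Zaheer et al. [11], who sum the values $4^{-n}$. We keep this strategy. Xu et al. [10] use digit encodings for sums and means of multisets of bounded size. Wagstaff et al. [9] handle sums over arbitrary finite multisets through logarithms of primes. Pfannschmidt et al. [7] use logarithms of primes for means, and theirs is the closest earlier proof.

A second approach chooses the embedding generically, as Pellegrini et al. [6] and Amir et al. [1] do for sums. It carries over to means, because real numbers that are linearly independent over $\mathbb{Q}$ have distinct subset means. Integers with distinct subset means are also known. They can be constructed recursively, either greedily or by taking each new term sufficiently large [5].

The arithmetic device used below is classical. Multiplication by $n!$ underlies Fourier's proof that $e$ is irrational, and the uniqueness of factorial expansions belongs to Cantor's theory of number systems [2]. We are not aware of an earlier application to subset means, although so elementary an observation may be folklore.

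For pairwise models, Seshadri et al. [8] absorb the first-order utilities into the pairwise ones and characterize identifiability by a rank condition. We use the same kind of reparametrization. Our impossibility proof is a cancellation argument in the style of Kraft et al. [3] and of additive measurement theory [4].

## 3 A Model of Choice

We write $[\![A]\!]$ for the truth value, $1$ or $0$, of a statement $A$. Let $\mathcal X$ be a set of objects and $\mathcal Q$ a family of finite non-empty subsets of $\mathcal X$, called *tasks*. A *choice function* $c$ assigns to each $Q\in\mathcal Q$ a non-empty set $c(Q)\subseteq Q$. It is a *singleton choice function* if $|c(Q)|=1$ for all $Q$.

**Utility-Based Choices.** A utility function gives each $x\in Q$ a real score $U(x,Q)$. Choices are obtained by maximization or by comparison with a threshold $t\in\mathbb R$:

$$
C_{\mathrm{singleton}}(U,Q):=\operatorname*{arg\,max}_{x\in Q}U(x,Q),
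\qquad
C^{t}_{\mathrm{subset}}(U,Q):=\{x\in Q: U(x,Q)\ge t\}.
\tag{1}
$$

## 4 Representing Context-Dependent Choice Functions

### 4.1 First Evaluate Then Aggregate

For a finite set $Q$ with $|Q|\ge2$, the FETA utility with sub-utility functions $U_0,U_1$ is

$$
U(x,Q):=U_0(x)+\frac1{|Q|-1}\sum_{y\in Q\setminus\{x\}}U_1(x,\{y\})
=\frac1{|Q|-1}\sum_{y\in Q\setminus\{x\}}V(x,y),
\tag{2}
$$

where $V(x,y):=U_0(x)+U_1(x,\{y\})$. We first ask how far $U$ determines its parameters.

**Proposition 4.1.** *Two pairs $(U_0,U_1)$ and $(\tilde U_0,\tilde U_1)$ give the same utilities on all finite sets with at least two elements if and only if*

$$
\tilde U_1(x,\{y\})=U_1(x,\{y\})-\tilde U_0(x)+U_0(x)\qquad\text{for all }x\ne y.
$$

**Proof.** The condition says that $\tilde V=V$. By (2), $V$ determines $U$. Conversely, $V(x,y)=U(x,\{x,y\})$. ∎

In [7, Proposition 4.2], this equivalence is stated under the assumptions that $|\mathcal X|\ge4$ and that, for all distinct $x,y,z$, some task contains $x$ and $y$ but not $z$. The proof there evaluates utilities on sets that need not belong to $\mathcal Q$, and Proposition 4.1 covers this reading. If the utilities are required to agree only on $\mathcal Q$, the statement is false.

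**Example 4.2 (FETA: Non-identifiability).** Let $\mathcal X=\{0,1,2,3,4\}$. Let $\mathcal Q$ consist of all two-element subsets of $\{1,2,3,4\}$ and the triples

$$
\{0,1,2\},\quad\{0,2,3\},\quad\{0,3,4\},\quad\{0,4,1\}.
$$

Every pair of objects is a task or the intersection of two tasks, so the assumptions hold. Put $V(0,y)=(-1)^y$, and $V(x,y)=0$ for $x\neq0$. Then (2) vanishes on every task, just as it does for $V\equiv0$.

Next, we consider expressivity. Part (i) below is [7, Proposition 4.4], and its proof condenses the chain of inequalities given there. We abbreviate $\{a,b,x\}$ by $abx$, and so on.

**Proposition 4.3.** *Let different symbols denote different objects. Under either rule in (1), no FETA utility produces either of the following patterns:*

*(i) $\{a\}$ is chosen from $abdx$, $abdy$, $abx'y'$, and $\{b\}$ from $abxy$, $abdx'$, $abdy'$.*

*(ii) $\{a\}$ is chosen from $abx$, $aby$, and $\{b\}$ from $ab$, $abxy$.*

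**Proof.** Put $\alpha:=V(a,b)-V(b,a)$ and $w_r:=V(a,r)-V(b,r)$. For $a,b\in Q$, (2) gives

$$
(|Q|-1)\bigl(U(a,Q)-U(b,Q)\bigr)=\alpha+\sum_{r\in Q\setminus\{a,b\}}w_r .
$$

This quantity is positive if $\{a\}$ is chosen and negative if $\{b\}$ is chosen. Yet its sums over the two groups of tasks coincide. Both equal $3\alpha+2w_d+w_x+w_y+w_{x'}+w_{y'}$ in (i), and $2\alpha+w_x+w_y$ in (ii). ∎

For choice by maximization, four objects is best possible. Indeed, let $c$ be a singleton choice function on all non-empty subsets of a three-element set $\mathcal X$, with $c(\mathcal X)=\{a\}$. Put

$$
V(x,y):=[\![x\in c(\{x,y\})]\!]-3\,[\![a\notin\{x,y\}]\!].
$$

The second term is symmetric in $x$ and $y$, so every pair is decided correctly. On $\mathcal X$ itself, $a$ has utility at least $0$, and the other two objects have utility at most $-1/2$.

### 4.2 First Aggregate Then Evaluate

Given an embedding $\phi\colon\mathcal X\to\mathbb R$ and a function $U'\colon\mathcal X\times\mathbb R\to\mathbb R$, the FATE utility is

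$$
U_{\mathrm{FATE}}^{U',\phi}(x,Q):=U'(x,\mu_Q),
\qquad
\mu_Q:=\frac1{|Q|}\sum_{y\in Q}\phi(y).
$$

We now prove the main result, [7, Proposition 4.6]. As in the original, one embedding serves all choice functions, and task sizes are unbounded.

**Proposition 4.4 (Universality of FATE).** *If $\mathcal X$ is countable, there is an embedding $\phi\colon\mathcal X\to\mathbb R$ with the following properties:*

*(i) Every singleton choice function $c$ on $\mathcal Q$ equals $C_{\mathrm{singleton}}\bigl(U_{\mathrm{FATE}}^{U'_c,\phi},\cdot\bigr)$ for some $U'_c$.*

*(ii) Every choice function $c$ on $\mathcal Q$ equals $C^{1/2}_{\mathrm{subset}}\bigl(U_{\mathrm{FATE}}^{U'_c,\phi},\cdot\bigr)$ for some $U'_c$.*

**Proof.** Label the objects by distinct integers $i\ge2$ and put

$$
\phi(i):=\frac1{i!}.
$$

Suppose that two distinct finite non-empty sets $Q,R$ satisfy $\mu_Q=\mu_R$, and choose them with $n:=\max(Q\cup R)$ as small as possible. Clearing denominators gives

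$$
|R|\sum_{i\in Q}\frac{n!}{i!}=|Q|\sum_{i\in R}\frac{n!}{i!}.
\tag{3}
$$

Every term with $i<n$ is a multiple of $n$, so

$$
|R|\,[\![n\in Q]\!]\equiv|Q|\,[\![n\in R]\!]\pmod n .
$$

Since $Q,R\subseteq\{2,\dots,n\}$, both sides lie in $\{0,\dots,n-1\}$ and are therefore equal. At least one side is non-zero, so $n\in Q\cap R$ and $|Q|=|R|$. The sets $Q\setminus\{n\}$ and $R\setminus\{n\}$ are then distinct and of equal size, hence non-empty. They have equal $\phi$-sums and thus equal means, contradicting the minimality of $n$.

Hence $\mu_Q$ determines $Q$. Given $c$, define

$$
U'_c(x,z):=[\![\,x\in c(Q)\text{ for some }Q\in\mathcal Q\text{ with }\mu_Q=z\,]\!].
$$

Then $U'_c(x,\mu_Q)=[\![x\in c(Q)]\!]$ for every task $Q$. Both maximization and thresholding at $1/2$ therefore return $c(Q)$. ∎

**Example 4.5 (FATE: Sizes as remainders).** For $Q=\{2,3,5\}$ and $R=\{3,5\}$, the two expressions in (3) are $2(60+20+1)=162$ and $3(20+1)=63$. Their remainders modulo $5$ are $2=|R|$ and $3=|Q|$.

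## 5 Conclusion and Future Work

The universality of FATE follows from the fact that $n$ divides $n!/i!$ for $i<n$. The earlier arguments are also short once their ingredients are granted, so the simplification lies in what the proof requires:

| Embedding | Ingredients |
|---|---|
| Logarithms of primes [7, 9] | Infinitude of primes, unique factorization, logarithms |
| Generic real numbers [1, 6] | An existence argument by measure or cardinality |
| Recursively chosen integers [5] | A recursive construction and a proof that it can always be continued |
| Reciprocal factorials | One congruence, applied to a smallest counterexample |

The first two approaches also recover the proportions within a multiset, which the theorem does not ask for. Our proof uses the fact that tasks are sets: a task contained in $\{2,\dots,n\}$ has fewer than $n$ elements.

Like the original, the result concerns exact representation by an unrestricted function $U'$. It leaves open which choice functions a FATE network of limited size and precision can express.

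## References

[1] T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023. arXiv:2306.06529.

[2] G. Cantor. Über die einfachen Zahlensysteme. *Zeitschrift für Mathematik und Physik* 14 (1869), 121–128.

[3] C. H. Kraft, J. W. Pratt and A. Seidenberg. Intuitive probability on finite sets. *Annals of Mathematical Statistics* 30 (1959), 408–419.

[4] D. H. Krantz, R. D. Luce, P. Suppes and A. Tversky. *Foundations of Measurement, Vol. I*. Academic Press, 1971.

[5] OEIS Foundation. *The On-Line Encyclopedia of Integer Sequences*, entries A259544, A259545 and A260873.

[6] G. Pellegrini, A. Tibo, P. Frasconi, A. Passerini and M. Jaeger. Learning aggregation functions. *IJCAI*, 2021. arXiv:2012.08482.

[7] K. Pfannschmidt, P. Gupta, B. Haddenhorst and E. Hüllermeier. Learning context-dependent choice functions. *International Journal of Approximate Reasoning*, 2022. doi:10.1016/j.ijar.2021.10.002. arXiv:1901.10860, whose numbering we follow.

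[8] A. Seshadri, A. Peysakhovich and J. Ugander. Discovering context effects from raw choice data. *ICML*, 2019. arXiv:1902.03266.

[9] E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019. arXiv:1901.09006.

[10] K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019. arXiv:1810.00826.

[11] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep Sets. *NeurIPS*, 2017. arXiv:1703.06114.
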